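# SAMPLES AS RIVAL BELIEFS: A SHORT PROOF OF STATISTICAL INDETERMINACY

Claude

*Autonomous unpublished manuscript*

Al-Najjar (2009, Theorem 4) showed that when the outcome set is infinite, every subset is an event, and probabilities need only be finitely additive, there is a distribution that no uniform learning strategy identifies. I give a short proof directly from the definition of uniform learning. A representative sample from a much larger finite population agrees approximately with that population on the events being learned, yet occupies a negligible part of it. In the limit this produces two probabilities that agree on every event the strategy studies, while assigning 0 and 1 to another event. The proof needs an ultrafilter limit but no Vapnik–Chervonenkis theory or concentration inequality, and the failure of identification holds on every sample path.

KEYWORDS: Uniform learning, finite additivity, statistical ambiguity.

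> By a small sample we may judge of the whole piece—Cervantes, *Don Quixote*.

## 1. INTRODUCTION

WHETHER SHARED EVIDENCE MUST EVENTUALLY END DISAGREEMENT depends on what can be learned from it. Al-Najjar (2009) posed this question for a frequentist who observes independent and identically distributed (i.i.d.) outcomes and trusts empirical frequencies only on families of events where they are uniformly reliable. His main result, Theorem 4, concerns an infinite outcome set in which all subsets are events and all finitely additive probabilities are allowed. It says that some distribution escapes identification however these families are enlarged as data accumulate.

The original proof, the only one I know of, perturbs the density of a uniform distribution at random and shows that the learned events do not register the change. It first converts learnability into finite Vapnik–Chervonenkis (VC) dimension. It then counts events by Sauer's lemma, controls each by Hoeffding's inequality, and combines the estimates by the Borel–Cantelli lemma.

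This paper observes that the definition of learnability already supplies a second distribution: the empirical distribution of a representative sample. Nothing has to be perturbed, and no events have to be counted.

In Section 2, I set up the model and record this observation for a finite population.[^1] In Section 3, I pass to the limit.[^2] Theorem 1 recovers Al-Najjar's theorem under its original assumptions, with "almost every sample" improved to "every sample." Corollary 1 recovers his Proposition A.1 and Corollary 1, and the largest disagreement obtained rises from 1/2 to 1. Corollary 2 gives the same conclusions when finite VC dimension is assumed in place of learnability; it is the only result for which I invoke VC theory. Section 4 notes the consequences for choice. All proofs are in the Appendix.

[^1]: A sample that is accurate on a whole family of events is known as an ε-approximation. The idea is due to Vapnik and Chervonenkis (1971); see Simon (2015, Chapter 6). Taking the population to be much larger than the sample is the usual device in lower bounds for learning, as in Devroye, Györfi, and Lugosi (1996, Chapter 14).

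[^2]: Taking the true distribution to be an ultrafilter limit of uniform distributions is Al-Najjar's idea. The closest technique I know for the rest is in model theory, where ultrafilter limits of finitely supported measures are approximated by finite averages. See Gannon (2023, Theorem 1.1), whose Theorem 3.5 also selects such averages diagonally to match a measure on countably many families. Here the averages are kept on a vanishing fraction of each population, which makes the two limits mutually singular.

## 2. UNIFORM LEARNING AND REPRESENTATIVE SAMPLES

### 2.1. *Basic Setup*

The definitions are those of Al-Najjar (2009).

MODEL—Discrete Outcome Space $(X,2^X,\mathcal P)$: The outcome set $X$ is infinite, all its subsets are events, and $\mathcal P$ consists of all finitely additive probabilities on $2^X$.

A sample is a sequence $s=(x_1,x_2,\ldots)$ in $X$. Its first $t$ terms define the empirical distribution

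$$\nu^t(A,s)=\frac{\#\{i\le t: x_i\in A\}}{t}.$$

The law of an i.i.d. sample from $P$ is denoted $P^\infty$.[^3]

DEFINITION 1: Let $\varepsilon>0$. A family $\mathcal C\subseteq 2^X$ is *$\varepsilon$-uniformly learnable by data of size $t$* if, for all $P\in\mathcal P$,

$$P^\infty\Big\{s:\sup_{A\in\mathcal C}|P(A)-\nu^t(A,s)|<\varepsilon\Big\}>1-\varepsilon. \tag{1}$$

It is *uniformly learnable* if each $\varepsilon\in(0,1)$ admits such a $t$.

[^3]: For a general finitely additive $P$, this is the strategic product of Dubins and Savage (1965) and Purves and Sudderth (1976). The proofs evaluate $P^\infty$ only when $P$ has finite support, and it is then the ordinary product.

### 2.2. *Informal Motivation and Intuition*

Suppose $k$ observations are enough to learn $\mathcal C$ accurately. Since (1) covers every distribution, they are enough when the population consists of $k^2$ equally likely individuals. So there is a poll of size $k$ that represents this population on all of $\mathcal C$.

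Now compare the population with the poll, viewing each as a probability distribution. They nearly agree on $\mathcal C$. But the event "this individual was polled" has probability at most $1/k$ under the first and probability 1 under the second. Letting $k$ grow makes the agreement exact and the disagreement total.

The existence of the poll is the only consequence of learnability that I use.

LEMMA 1: *Let $\mathcal C$ be $\varepsilon$-uniformly learnable by data of size $t$, and let $\lambda$ be uniform on a nonempty finite set $F\subset X$. Then there is a probability $\nu$, carried by at most $t$ points of $F$, such that $|\lambda(A)-\nu(A)|<\varepsilon$ for all $A\in\mathcal C$.*

## 3. LARGE SAMPLE THEORY

### 3.1. *Learning Strategies*

DEFINITION 2: A *learning strategy* is a sequence $\sigma=\{(\mathcal C_n,\varepsilon_n,t_n)\}_{n=1}^\infty$ in which $\varepsilon_n\to0$, the families increase ($\mathcal C_n\subseteq\mathcal C_{n+1}$), and each $\mathcal C_n$ is $\varepsilon_n$-uniformly learnable by data of size $t_n$.

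Write $\mathcal C_\sigma=\bigcup_n\mathcal C_n$ for the events the strategy studies. The beliefs consistent with a sample $s$ are

$$\mu_\sigma(s)=\Big\{p\in\mathcal P:\ \lim_{t\to\infty}\sup_{A\in\mathcal C_n}|p(A)-\nu^t(A,s)|=0\ \text{ for all } n\Big\}. \tag{2}$$

DEFINITION 3: Beliefs are *indeterminate* if some $P\in\mathcal P$ satisfies $\mu_\sigma(s)\ne\{P\}$, $P^\infty$-almost surely, for each learning strategy $\sigma$.

### 3.2. *Indeterminacy of Beliefs*

THEOREM 1: *In any discrete outcome space $(X,2^X,\mathcal P)$ there is a $P\in\mathcal P$ with the following property. For every learning strategy $\sigma$, there are $Q\in\mathcal P$ and a countable set $B\subset X$ such that:*

(i) *$Q(A)=P(A)$ for all $A\in\mathcal C_\sigma$.*

(ii) *$P(B)=0$ and $Q(B)=1$.*

(iii) *$\mu_\sigma(s)\neq\{P\}$ for every sample $s$.*

*In particular, beliefs are indeterminate.*

The distribution $P$ is fixed before the strategy, and $Q$ does not depend on the sample. Since (iii) has no exceptional samples, even a strategy chosen after seeing the data fails to single out $P$.

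The same pair of measures accounts for the number of rival beliefs and the extent of their disagreement:

COROLLARY 1: *Let $\sigma$ be a learning strategy, and let $P$ and $Q$ be the measures constructed for Theorem 1.*

(i) *The probabilities $(1-\beta)P+\beta Q$, $\beta\in[0,1]$, are distinct and all agree with $P$ on $\mathcal C_\sigma$.*

(ii) *For each $\alpha\in(0,1)$, there is a continuum of events $E$ with $P(E)=\alpha$ and $Q(E)=0$, any two of which differ on a set of positive $P$-probability.*

*Every uniformly learnable family equals $\mathcal C_\sigma$ for some $\sigma$, so these conclusions apply to any such family.*

### 3.3. *Finite VC Dimension*

The *VC dimension* of $\mathcal C$ is the supremum of the sizes of finite sets $F$ for which $\{A\cap F:A\in\mathcal C\}=2^F$. Al-Najjar treats uniform learnability and finite VC dimension as equivalent, and his proof uses the latter. When (1) must hold for all finitely additive probabilities, however, finite VC dimension does not imply learnability.

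EXAMPLE 1: Let $X=\{1,2,\ldots\}$, and let $\mathcal C$ consist of the initial segments and their complements. Its VC dimension is 2. If $P$ vanishes on finite sets, then for every $s$ and $t$ the segment ending at $\max_{i\le t}x_i$ has empirical frequency 1 and probability 0. So (1) fails for every $\varepsilon<1$.[^4]

One may therefore ask whether the theorem holds for all families of finite VC dimension. It does:

COROLLARY 2: *Theorem 1 and Corollary 1 remain true, with the same $P$, if $\sigma$ is any increasing sequence of families $\mathcal C_n\subseteq 2^X$ of finite VC dimension.*

In this version, as Example 1 shows, $P$ itself may fail to belong to $\mu_\sigma(s)$. The substance then lies in parts (i) and (ii) of Theorem 1: even exact knowledge of the true probabilities on $\mathcal C_\sigma$ leaves the probability of $B$ entirely open.

[^4]: I claim no novelty for this example. I recall a similar point in an unpublished note by Maxwell Stinchcombe on learning finitely additive probabilities, which I have not been able to consult. Nothing in this paper relies on Al-Najjar's Theorem 2, which asserts that $\mu_\sigma(s)$ contains the true distribution almost surely and whose proof applies the VC inequality to finitely additive probabilities.

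### 3.4. *The Role of Finite Additivity*

Finite additivity is needed only to make the two limits admissible beliefs. Both $P$ and $Q$ give probability 0 to each of a sequence of finite populations and probability 1 to their union, so neither is countably additive. This is why the argument does not conflict with Al-Najjar's Theorem 3, under which countably additive Borel probabilities on a complete separable metric space can be identified.

## 4. AMBIGUITY AND DECISION MAKING

Consider a sample for which $P\in\mu_\sigma(s)$. By (2) and Corollary 1(i), all mixtures of $P$ and $Q$ also belong to $\mu_\sigma(s)$. A bet paying one util on $B$, and zero otherwise, then has every expected payoff in $[0,1]$ under some consistent belief.

Under Bewley's (1986) unanimity criterion, this bet cannot be compared with any sure payoff strictly between 0 and 1. Under the maximin criterion of Gilboa and Schmeidler (1989), the bets on $B$ and on its complement are both worth zero. Two Bayesians who select $P$ and $Q$ agree on every event the strategy studies, although one is certain of $B$ and the other is certain of its complement.

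## APPENDIX: PROOFS

### A.1. *Ultrafilter Limits*

Fix a free ultrafilter $\mathcal U$ on the positive integers. Every bounded real sequence has a limit along $\mathcal U$, written $\lim_{\mathcal U}$. This limit is linear and order preserving, ignores finitely many terms, and equals the ordinary limit when that exists. Hence, if $p_k\in\mathcal P$ for all large $k$, then $A\mapsto\lim_{\mathcal U}p_k(A)$ also belongs to $\mathcal P$.

### A.2. *Proof of Lemma 1*

If $\varepsilon>1$, any point mass in $F$ will do. Otherwise, apply (1) to $\lambda$. The event in (1) has positive probability, and the first $t$ draws lie in $F$ with probability 1. So some sample $s$ has both properties. Take $\nu=\nu^t(\cdot,s)$. *Q.E.D.*

### A.3. *Proof of Theorem 1*

Choose disjoint sets $X_1,X_2,\ldots\subset X$ with $\#X_k=k^2$. Let $\lambda_k$ be uniform on $X_k$, and define

$$P(A)=\lim_{\mathcal U}\lambda_k(A).$$

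Now fix a strategy $\sigma$. For $k\ge t_1$, let $n(k)$ be the largest $n\le k$ with $t_n\le k$. Each fixed $n$ meets both conditions once $k$ is large, so $n(k)\to\infty$. Lemma 1 gives a probability $\nu_k$, carried by a set $B_k\subseteq X_k$ of at most $k$ points, such that

$$|\lambda_k(A)-\nu_k(A)|<\varepsilon_{n(k)}\qquad\text{for all }A\in\mathcal C_{n(k)}. \tag{A.1}$$

Define

$$Q(A)=\lim_{\mathcal U}\nu_k(A),\qquad B=\bigcup_{k\ge t_1}B_k.$$

(i) Any $A\in\mathcal C_\sigma$ belongs to $\mathcal C_{n(k)}$ for all large $k$. By (A.1), $\lambda_k(A)-\nu_k(A)\to0$, so $P(A)=Q(A)$.

(ii) For $k\ge t_1$ we have $\nu_k(B)=1$ and, since the $X_k$ are disjoint, $\lambda_k(B)=\#B_k/k^2\le 1/k$. So $Q(B)=1$ and $P(B)=0$.

(iii) Whether $p$ belongs to the set (2) depends only on the values of $p$ on $\mathcal C_\sigma$. By (i), whenever $\mu_\sigma(s)$ contains $P$, it also contains $Q$. By (ii), $Q\neq P$. *Q.E.D.*

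### A.4. *Proof of Corollary 1*

(i) The mixture with weight $\beta$ agrees with $P$ on $\mathcal C_\sigma$ and assigns probability $\beta$ to $B$.

(ii) Number the points of each $X_k$ from 1 to $k^2$. For $0\le a\le b\le1$, let $W(a,b)$ collect from every $X_k$ the points whose number $j$ satisfies $a<j/k^2\le b$. Then

$$\lambda_k(W(a,b))=\frac{\lfloor bk^2\rfloor-\lfloor ak^2\rfloor}{k^2}\longrightarrow b-a,$$

so $P(W(a,b))=b-a$. For $r\in[0,1-\alpha]$, put $E_r=W(r,r+\alpha)\setminus B$. By Theorem 1(ii), $P(E_r)=\alpha$ and $Q(E_r)=0$. If $r<r'$, then $P(E_r\setminus E_{r'})=\min\{r'-r,\alpha\}>0$.

Finally, given a uniformly learnable $\mathcal C$, take $\mathcal C_n=\mathcal C$ and $\varepsilon_n=1/(n+1)$, with $t_n$ supplied by Definition 1. *Q.E.D.*

### A.5. *Proof of Corollary 2*

I use the classical inequality of Vapnik and Chervonenkis (1971), in the form given by Devroye, Györfi, and Lugosi (1996, Theorems 12.5 and 13.2). If $\mathcal C$ has VC dimension $d<\infty$ and $\lambda$ has finite support, then for all $t\ge1$ and $\delta>0$,

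$$\lambda^\infty\Big\{s:\sup_{A\in\mathcal C}|\lambda(A)-\nu^t(A,s)|>\delta\Big\}\le 8(t+1)^d e^{-t\delta^2/32}.$$

For the family $\mathcal C_n$, set $\varepsilon_n=1/n$ and $\delta=\varepsilon_n/2$, and choose $t_n$ so that the right-hand side is less than 1. This choice does not depend on $\lambda$. Every uniform distribution on a nonempty finite set therefore has a sample of size $t_n$, drawn from that set, whose error on $\mathcal C_n$ is less than $\varepsilon_n$.

This is the conclusion of Lemma 1 for $(\mathcal C_n,\varepsilon_n,t_n)$. Learnability entered the constructions of Sections A.3 and A.4 only through that lemma, so they apply unchanged. *Q.E.D.*
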